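# YAMADA'S STEP CAN DESTROY THE CONVERGENCE OF THE ARMIJO-LIKE TSENG METHOD FOR NON-LIPSCHITZ GRADIENTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Tong combined Tseng's extragradient method with an Armijo-like step size in two ways for monotone Lipschitz variational inequalities. Their relaxed algorithm converges weakly, and their algorithm with Yamada's step converges strongly. Both remain well defined for continuous operators, and we show that the second can then fail where the first succeeds. The relaxed algorithm converges weakly for every solvable problem whose operator is the gradient of a continuously differentiable convex function. In contrast, in every infinite-dimensional Hilbert space and for every admissible choice of parameters fixed in advance, there is a constrained problem on which the algorithm with Yamada's step, from a suitable starting point, stays away from the unique solution and does not even converge weakly. Its operator is the bounded gradient of a $C^\infty$ convex function. We also prove that, for continuous monotone operators, this algorithm never has a wrong weak limit.

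**Keywords.** Tseng's extragradient method; Yamada's algorithm; Halpern's iteration; Armijo-like step size; Non-Lipschitz operator; Counterexample.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 65K15, 90C25.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. For a monotone operator $A:H\to H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

We assume that its solution set $VI(C,A)$ is nonempty. If $A=\nabla f$ with $f$ convex, this is the set of minimizers of $f$ over $C$.

When $A$ is $L$-Lipschitz, (1.1) can be solved by Korpelevich's extragradient method [1], or by Tseng's variant [2], with a step size below $1/L$. When $L$ is unknown, the step size can be found by backtracking [2, 3, 4]. Fix $\gamma>0$ and $l,\mu\in(0,1)$. Given $x_n$, let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ whose *trial point* $y=P_C(x_n-\lambda Ax_n)$ passes the test

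$$\lambda\|Ax_n-Ay\|\le\mu\|x_n-y\|, \tag{1.2}$$

and put

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.3}$$

Tian and Tong [5] completed this step in two ways. We omit their stopping test $y_n=x_n$, so that all sequences are infinite.

**Algorithm 1.1** (relaxation). Choose $x_0\in H$ and $\alpha_n\in[a,b]\subset(0,1)$. Compute $z_n$ by (1.2) and (1.3), and set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nz_n.$$

**Algorithm 1.2** (Yamada's step [6]). Let $F:H\to H$ be $\eta$-strongly monotone and $L_F$-Lipschitz. Choose $x_0\in H$, $\beta\in(0,2\eta/L_F^2)$ and a sequence with

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.4}$$

Compute $z_n$ by (1.2) and (1.3), and set
$$x_{n+1}=z_n-\beta\alpha_nFz_n.$$

For Lipschitz $A$, they proved that Algorithm 1.1 converges weakly to a solution. They also proved that Algorithm 1.2 converges strongly to the unique $q\in VI(C,A)$ with $\langle Fq,x-q\rangle\ge0$ for all $x\in VI(C,A)$. If $\beta F=I-u$ for a fixed $u\in H$, Yamada's step is Halpern's step [7],

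$$x_{n+1}=(1-\alpha_n)z_n+\alpha_nu. \tag{1.5}$$

This is also the viscosity method of [4] with a constant contraction.

Neither algorithm uses $L$, so it is natural to weaken the Lipschitz hypothesis. For line search methods of this kind, forms of uniform continuity are known to suffice; see [2, 8] for weak convergence and [9, 10] for Halpern and viscosity methods. See also [11, 12] for recent line searches beyond Lipschitz continuity. In these results, a step such as (1.5) serves to improve weak convergence to strong convergence. This suggests the following question.

*For a continuous operator, does Algorithm 1.2 converge on every problem on which Algorithm 1.1 does?*

We have not seen this question in the literature. The answer is no, already for smooth convex minimization. We prove three theorems.

1. Algorithm 1.1 converges weakly whenever $A$ is the gradient of a continuously differentiable convex function. Neither uniform continuity nor boundedness on bounded sets is needed (Theorem 3.1).
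2. For every continuous monotone $A$, Algorithm 1.2 either converges strongly to $q$ or does not converge weakly (Theorem 3.2).
3. If $\dim H=\infty$, the second alternative occurs for all $\gamma,l,\mu,\beta$ and every sequence (1.4). It occurs on a constrained problem, depending on these parameters, whose operator is the bounded gradient of a $C^\infty$ convex function (Theorem 3.3).

The third theorem is the main result. It shows that uniform continuity cannot be replaced by local Lipschitz continuity in the strong convergence theory of Algorithm 1.2, however the sequence $\{\alpha_n\}$ is prescribed.

Two ingredients are borrowed. The proof of Theorem 3.1 adapts Bruck's argument for the steepest descent flow [13]. The example uses a slow spiral through infinitely many orthogonal directions, in the spirit of the examples of weak but not strong convergence due to Baillon [14], Güler [15] and Hundal [16]; see [17] for the gradient projection method. Halpern's step restores strong convergence in those examples. The new point here is an interaction between Halpern's step and the line search that returns the iterates to the beginning of the spiral infinitely often.

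Section 2 collects lemmas. Section 3 states the three theorems and proves the first two. Section 4 constructs the example.

## 2. PRELIMINARIES

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. In this section $A$ is continuous and monotone, and $d_n=\|x_n-y_n\|$. The following facts are standard; see [5, 18, 19].

**Lemma 2.1.**

(i) $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,c-y\rangle\le0$ for all $c\in C$.

(ii) (Minty) A point $x\in C$ belongs to $VI(C,A)$ if and only if $\langle Ac,c-x\rangle\ge0$ for all $c\in C$.

(iii) (Opial) Let $S\ne\emptyset$. If $\lim\|x_n-p\|$ exists for all $p\in S$ and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.

(iv) (Xu) If $0\le a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.

(v) Put $\vartheta=\beta(2\eta-\beta L_F^2)/2\in(0,1)$. For $\alpha\in(0,1)$, the mapping $I-\beta\alpha F$ is $(1-\vartheta\alpha)$-Lipschitz.

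**Lemma 2.2.** *The search (1.2) terminates. If a subsequence satisfies $x_{n_i}\to\bar x\in C$ and $\lambda_{n_i}\to0$, then $\bar x\in VI(C,A)$.*

*Proof.* Suppose that $w_i\to\bar x\in C$, $t_i\to0$, and the test fails at $w_i$ with step size $t_i$. The trial points $w_i'=P_C(w_i-t_iAw_i)$ tend to $\bar x$, so
$$\|w_i-w_i'\|/t_i<\|Aw_i-Aw_i'\|/\mu\to0.$$
By Lemma 2.1(i), $\langle Aw_i,c-w_i'\rangle\ge\langle w_i-w_i',c-w_i'\rangle/t_i$ for $c\in C$. In the limit, $\bar x\in VI(C,A)$. Taking $w_i=x_{n_i}$ and $t_i=\lambda_{n_i}/l$ proves the second assertion.

If every test failed at a point $x\in C$, the same argument would give $x\in VI(C,A)$. But then the trial point is $x$ and the test holds. If $x\notin C$, then as $\lambda\to0$ the left side of (1.2) tends to $0$ and the right side tends to $\mu\operatorname{dist}(x,C)>0$. $\square$

**Lemma 2.3** ([2, 5]). *For every $c\in C$,*
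$$\|z_n-c\|^2\le\|x_n-c\|^2-(1-\mu^2)d_n^2-2\lambda_n\langle Ay_n,y_n-c\rangle. \tag{2.1}$$

*Proof.* Expanding gives
$$\begin{aligned}\|z_n-c\|^2={}&\|x_n-c\|^2-d_n^2+\lambda_n^2\|Ax_n-Ay_n\|^2\\&+2\langle y_n-x_n+\lambda_nAx_n,y_n-c\rangle-2\lambda_n\langle Ay_n,y_n-c\rangle.\end{aligned}$$
Now use (1.2) and Lemma 2.1(i). $\square$

## 3. MAIN RESULTS

In this section $K$ denotes positive constants that do not depend on the iteration indices.

### 3.1. The weak convergence theorem

**Theorem 3.1.** *Let $f:H\to\mathbb R$ be convex and continuously differentiable, let $A=\nabla f$, and assume $VI(C,A)\ne\emptyset$. Then every sequence generated by Algorithm 1.1 converges weakly to a point of $VI(C,A)$.*

*Proof.* Fix $p\in VI(C,A)$ and put
$$g_n=\langle Ay_n,y_n-p\rangle\ge f(y_n)-f(p)\ge0.$$
By (2.1) and the convexity of $\|\cdot\|^2$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a(1-\mu^2)d_n^2-2a\lambda_ng_n.$$
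Hence $\lim\|x_n-p\|$ exists, $d_n\to0$, $\sum\lambda_ng_n<\infty$, and $\{y_n\}$ is bounded.

The operator $A$ is bounded on a closed ball of some radius $s>0$ about $p$. If $Ay_n\neq0$, apply monotonicity to $y_n$ and $w=p+sAy_n/\|Ay_n\|$. This gives $s\|Ay_n\|\le g_n-\langle Aw,y_n-w\rangle$, so
$$\|Ay_n\|\le K(1+g_n). \tag{3.1}$$

Next we estimate the length of the trajectory. Let $D_n=\operatorname{dist}(x_n,C)$. Then $D_n\le d_n$ and $D_{n+1}\le\|x_{n+1}-y_n\|\le d_n$. Use (2.1) with $c=P_Cx_n$, for which $\|y_n-c\|\le d_n$:
$$D_{n+1}^2\le D_n^2-\alpha_nd_n\big((1-\mu^2)d_n-2\lambda_n\|Ay_n\|\big).$$
If $4\lambda_n\|Ay_n\|<(1-\mu^2)d_n$, it follows that $D_n-D_{n+1}\ge a(1-\mu^2)d_n/4$. Otherwise $D_{n+1}\le d_n\le K\lambda_n\|Ay_n\|$. In both cases, by (3.1),
$$\tfrac14a(1-\mu^2)d_n\le D_n-D_{n+1}+K\lambda_n(1+g_n).$$
Since $\|x_{n+1}-x_n\|\le2d_n$, we obtain
$$\sum_{j=m}^{n-1}\|x_{j+1}-x_j\|\le K\Big(d_m+\sum_{j=m}^{n-1}\lambda_j(1+g_j)\Big). \tag{3.2}$$

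**Case 1.** $\sum\lambda_n<\infty$. By (3.2), $\{x_n\}$ converges strongly. Its limit lies in $C$ because $d_n\to0$, and it is a solution by Lemma 2.2.

**Case 2.** $\sum\lambda_n=\infty$. Fix $\varepsilon>0$ and call $n$ good if $g_n\le\varepsilon$. The sum of $\lambda_n(1+g_n)$ over the other indices is finite, so there are infinitely many good indices. Let $n(m)$ be the first good index not less than $m$. By (3.2), $\|x_m-y_{n(m)}\|\to0$. Thus every weak cluster point of $\{x_m\}$ lies in the closed convex set $\{c\in C:f(c)\le f(p)+\varepsilon\}$. Since $\varepsilon$ is arbitrary, Lemma 2.1(iii) completes the proof. $\square$

### 3.2. A dichotomy for the algorithm with Yamada's step

**Theorem 3.2.** *Let $A:H\to H$ be continuous and monotone, with $VI(C,A)\ne\emptyset$. If a sequence generated by Algorithm 1.2 converges weakly, then it converges strongly to $q$.*

*Proof.* By (2.1) and Lemma 2.1(ii), $\|z_n-q\|\le\|x_n-q\|$. Lemma 2.1(v) then gives
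$$\|x_{n+1}-q\|\le(1-\vartheta\alpha_n)\|x_n-q\|+\beta\alpha_n\|Fq\|,$$
so $\{x_n\}$ is bounded. The same lemma and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ give, for $c\in C$,
$$\|x_{n+1}-c\|^2\le(1-\vartheta\alpha_n)\|z_n-c\|^2-2\beta\alpha_n\langle Fc,x_{n+1}-c\rangle. \tag{3.3}$$
Write $\sigma_{m,n}=\sum_{j=m}^{n-1}\alpha_j$. Summing (2.1) and (3.3) with $c=q$ yields
$$\sum_{j=m}^{n-1}d_j^2\le K(1+\sigma_{m,n}). \tag{3.4}$$

Let $x_n\rightharpoonup\bar x$. Since $\sigma_{0,n}=o(n)$, we have $\liminf d_n=0$, and so $\bar x\in C$. If $\bar x\in VI(C,A)$, then $\langle Fq,\bar x-q\rangle\ge0$. In that case (3.3) with $c=q$ and Lemma 2.1(iv) give $x_n\to q$.

Suppose that $\bar x\notin VI(C,A)$. By Lemma 2.1(ii), some $c\in C$ satisfies $\zeta:=\langle Ac,\bar x-c\rangle>0$. For large $n$,
$$\langle Ay_n,y_n-c\rangle\ge\langle Ac,y_n-c\rangle\ge\zeta/2-\|Ac\|d_n\ge\zeta/4-Kd_n^2.$$
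Sum (2.1) and (3.3) with this $c$, and use (3.4) and $\lambda_n\le\gamma$. We get
$$\sum_{j=m}^{n-1}\lambda_j\le K(1+\sigma_{m,n}). \tag{3.5}$$

We now show that $\nu_n:=\|x_n-\bar x\|^2\to0$. Put $b_n=\max\{0,\nu_{n+1}-(1-\vartheta\alpha_n)\nu_n\}$. The sequence $\nu_n-\|x_n-q\|^2$ converges, and $\|x_{n+1}-q\|^2\le\|x_n-q\|^2+K\alpha_n$. Hence $b_n\to0$. Moreover, (2.1) and (3.3) with $c=\bar x$, together with monotonicity and $x_n\rightharpoonup\bar x$, give
$$b_n\le K\lambda_nd_n+o(\lambda_n+\alpha_n).$$

Fix $R,\varepsilon>0$. For large $n$ choose $m=m(n)$ with $R\le\sigma_{m,n}\le R+1$; then $m\to\infty$. By (3.4), at most $K(R+2)/\varepsilon^2$ indices $j\in[m,n)$ have $d_j>\varepsilon$. Their contribution to $\sum_{j=m}^{n-1}b_j$ tends to $0$. By (3.5), the other indices contribute at most $K\varepsilon(R+2)+o(1)$. Therefore
$$\limsup_n\nu_n\le Ke^{-\vartheta R}+K\varepsilon(R+2).$$
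Letting $\varepsilon\to0$ and then $R\to\infty$ gives $x_n\to\bar x$. By (3.5), $\liminf\lambda_n=0$. Lemma 2.2 now gives $\bar x\in VI(C,A)$, a contradiction. $\square$

### 3.3. The nonconvergence theorem

**Theorem 3.3.** *Let $H$ be infinite-dimensional. Let $\gamma,\beta>0$ and $l,\mu\in(0,1)$, and let $\{\alpha_n\}$ be any sequence satisfying (1.4). Then there are a closed convex set $C\subset H$, a convex function $f\in C^\infty(H)$ with bounded gradient $A=\nabla f$, and points $u,x_0\in C$ with the following properties. We have $VI(C,A)=\{0\}$, and the sequence generated by Algorithm 1.2 with $Fx=(x-u)/\beta$ satisfies:*

(i) *$x_n\in C$ and $\|x_n\|\ge1/2$ for every $n$;*

(ii) *$\{x_n\}$ does not converge weakly;*

(iii) *$\limsup f(x_n)>\min_Cf$.*

Here $\eta=L_F=1/\beta$, so the condition $\beta<2\eta/L_F^2$ holds. By (i), the stopping test $y_n=x_n$ of [5] is never met. By Theorem 3.1, Algorithm 1.1 converges weakly to $0$ on the same problem from every starting point.

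**Remark 3.4.** Infinite dimension is necessary. The proof of [5, Theorem 3.6] uses Lipschitz continuity only to show that the search terminates, and that weak limits of subsequences along which $d_n\to0$ are solutions. In finite dimension such limits are strong. They are solutions by Lemma 2.2 if the step sizes accumulate at $0$, and by passing to the limit in (1.3) otherwise.

## 4. THE EXAMPLE

This section proves Theorem 3.3. Replacing $f$ by $f/\gamma$ at the end, we may assume $\gamma=1$. It suffices to work in $H=\ell^2\times\mathbb R\times\mathbb R$. A larger space contains a copy of it, and we extend $f$ by orthogonal projection.

We write $x=(v,s)$ with $v=(p,h)$ and $p=(p_0,p_1,\dots)$, and we call $h$ the height. The coordinate vectors are $e_0,e_1,\dots,e_h,e_s$. The iteration is (1.5).

The idea is as follows. The component $v$ descends a spiral that converges to $0$ only weakly. Beside the spiral, $f$ has a sequence of sharp creases. Halpern's step pushes the iterate across one of them, and the line search rejects every step that would take it back. The iterate is then carried towards $u$, near which the crease ends, and the descent starts again. Each crease is used only finitely often, so all of them can be smoothed without changing the iterates.

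### 4.1. The feasible set

For each $k\ge2$, divide the quarter circle from $e_{k-1}$ to $e_k$ into $2^{k+3}$ equal arcs. Let $c_0=e_1,c_1,c_2,\dots$ be the successive division points, and put
$$Q_0=e_1,\qquad Q_{j+1}=\langle Q_j,c_{j+1}\rangle c_{j+1},\qquad P_j=Q_j+2^{-j-2}e_0.$$
The squares of the angles sum to $\pi^2/64$, so $0.9\le\|Q_j\|\le1$. Also $P_j\rightharpoonup0$.

Write $c_{j+1}=\cos\phi\,e_{k-1}+\sin\phi\,e_k$ with $0<\phi\le\pi/2$. Then $Q_{j+1}-Q_j$ is a positive multiple of $-\sin\phi\,e_{k-1}+\cos\phi\,e_k$. This vector is orthogonal to $Q_{j+1}$ and has nonnegative inner product with every later $Q_i$. Taking the coordinate $e_0$ into account, we obtain
$$\langle P_{j+1}-P_j,P_i-P_{j+1}\rangle\ge6\theta_j\quad(i\ge j+2),\qquad\text{where }\theta_j=4^{-j-5}. \tag{4.1}$$

Define $j(k)$ by $c_{j(k)+1}=e_k$, and let $\rho_k=\|Q_{j(k)+1}\|\in[0.9,1]$. The same description shows that the $k$th coordinate of every $Q_j$ lies in $[0,\rho_k]$, and that it equals $\rho_k$ for both $j=j(k)$ and $j=j(k)+1$. Put
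$$\mathcal K=\{2,4,6,\dots\},\qquad \pi_k(x)=p_k/\rho_k\quad(k\in\mathcal K).$$

We now fix the constants. Let $r_j=\theta_j^2/20$ and $r=r_0/11$. Choose a convex $M\in C^\infty(\mathbb R)$ with $M(s)=0$ for $s\le1-2r$ and $M(s)=s-1+r$ for $s\ge1$. With $\Lambda=\sup M''$, we have
$$M(s)\ge\max\{0,s-1+r\},\qquad 0\le M'\le1,\qquad (M')^2\le2\Lambda M. \tag{4.2}$$
Set
$$\omega=\frac{1-\mu}{10},\qquad \kappa=\min\Big\{\frac r6,\frac\mu\Lambda\Big\},\qquad \tau=\kappa\omega,\qquad \varepsilon=\min\Big\{\frac\tau{10},\frac{\omega^2}{2\Lambda}\Big\},$$
$$h_0=\tau\varepsilon^2/16,\qquad h_{j+1}=\theta_jh_j,\qquad V_j=(P_j,h_j).$$
Finally, define
$$B=\overline{\operatorname{conv}}\{V_j:j\ge0\}+\mathbb R_+e_h,\qquad C=B\times[0,\infty),\qquad u=(V_0,1+\varepsilon).$$

The set $C$ is closed and convex. It contains $0$ because $V_j\rightharpoonup0$. Each $V_j$ has at most one nonzero coordinate with index in $\mathcal K$, so
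$$\pi_k\ge0\quad\text{and}\quad\sum_{k\in\mathcal K}\pi_k\le1\quad\text{on }C. \tag{4.3}$$

We record two further properties of $B$.

First, *$0$ is the only point of $B$ of height zero.* For $i\ge1$, only finitely many $V_j$ have $p_i\ne0$, so $0\le p_i\le K_ih$ on $B$ for some constant $K_i$. Also $0\le p_0\le2^{-j}+h/h_j$ on $B$ for every $j$.

Second, *the projection onto $B$ of a point of height at most $h_0$ has height at most $h_0$.* Indeed, any higher point of $B$ can be lowered to height $h_0$ within $B$.

### 4.2. Motion along the edges

Let $Tv=P_B(v-\tau e_h)$. Let $E_j$ be the segment $[V_j,V_{j+1}]$, with length $\ell_j\in[2^{-j-3},1]$ and direction $w_j=(V_{j+1}-V_j)/\ell_j$. Put
$$\tau_j=-\tau\langle e_h,w_j\rangle=\tau(h_j-h_{j+1})/\ell_j.$$
The choice of the heights gives
$$\tau h_j/2\le\tau_j\le2^{j+3}\tau h_j,\qquad \tau_j\le\min\{\tau/2,\ r_{j+1}/2\},\qquad \tau_j\le\tau h_{j-1}/8\quad(j\ge1). \tag{4.4}$$
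Set $N_j=\lceil3/\tau_j\rceil$ and $a_j=\min\{\theta_j\tau_j/2,\ r_j/N_j\}$.

**Lemma 4.1.** *Suppose that $\|v_m-V_j\|\le r_j$ and $\|v_{n+1}-Tv_n\|\le a_j$ for $n\ge m$. Then there is $n\in[m,m+N_j)$ such that*
$$Tv_n\in E_j,\qquad\|v_{n+1}-V_{j+1}\|\le r_{j+1},$$
*and $\operatorname{dist}(v_i,E_j)\le2r_j$ for $m\le i\le n$.*

*Proof.* The affine function $G(v)=\langle\tau e_h+\tau_jw_j,v-V_{j+1}\rangle$ vanishes on $E_j$. The vertices are within distance $3$ of one another. By (4.1) and (4.4),
$$G(V_i)\ge6\theta_j\tau_j-\tau h_{j+1}\ge3\theta_j\tau_j\quad(i\ge j+2),$$
$$G(V_i)\ge\tau h_{j-1}/2-3\tau_j\ge3\theta_j\tau_j\quad(i<j).$$
The function $G-\theta_j\tau_j\operatorname{dist}(\cdot,E_j)$ is therefore nonnegative at every vertex. It is continuous, concave, and nondecreasing in the direction $e_h$. Hence it is nonnegative on $B$.

Suppose that $b$ and $b'=b+\tau_jw_j$ belong to $E_j$. Since
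$$v-\tau e_h=b'+(v-b)-(\tau e_h+\tau_jw_j),$$
Lemma 2.1(i) gives
$$\|Tv-b'\|^2\le\langle v-b,Tv-b'\rangle-\theta_j\tau_j\operatorname{dist}(Tv,E_j). \tag{4.5}$$
In particular, $\|Tv-b'\|\le\|v-b\|$.

Let $D(v)$ be the distance from $v$ to the line through $E_j$. If $b$ is the orthogonal projection of $v$ onto this line, the right side of (4.5) is at most $(D(v)-\theta_j\tau_j)D(Tv)$. In that case
$$D(Tv)\le\max\{0,D(v)-\theta_j\tau_j\},\qquad\text{and}\quad Tv=b'\ \text{ if }D(v)\le\theta_j\tau_j. \tag{4.6}$$

Assume $m=0$, and let $J=\lfloor\ell_j/(4\tau_j)\rfloor$. Then $\ell_j/5\le J\tau_j\le\ell_j/4$. For $n\le2J$,
$$\|v_n-(V_j+n\tau_jw_j)\|\le r_j+na_j\le2r_j\le\ell_j/10.$$
Let $b_n$ be the projection of $v_n$ onto the line. For $J\le n\le2J$, both $b_n$ and $b_n+\tau_jw_j$ lie in $E_j$. By (4.6),
$$D(v_{n+1})\le\max\{a_j,\ D(v_n)-\theta_j\tau_j/2\}.$$
Since $J\theta_j\tau_j/2\ge\theta_j\ell_j/10\ge2r_j$, we get $D(v_{2J})\le a_j$.

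From then on, as long as $b_n+\tau_jw_j\in E_j$, (4.6) gives $Tv_n=b_n+\tau_jw_j$. Thus $D(v_{n+1})\le a_j$, and $b_n$ advances by at least $\tau_j/2$ per step. Let $n$ be the last index of this stretch. Then $n\le2J+2\ell_j/\tau_j<N_j$, $Tv_n\in E_j$, and $\|v_{n+1}-V_{j+1}\|\le\tau_j+a_j\le r_{j+1}$. $\square$

### 4.3. An auxiliary discontinuous operator

Since $\alpha_n>0$ and $\alpha_n\to0$, we can choose $\delta_k\in(0,\varepsilon)$, for $k\in\mathcal K$, so small that
$$\varepsilon\alpha_n\le\delta_k\quad\Longrightarrow\quad3\alpha_i\le a_j\ \text{ for all }i\ge n,\ j\le j(k+2). \tag{4.7}$$
Indeed, the conclusion holds for all large $n$, and a small $\delta_k$ excludes the remaining $n$. Choose also $n_0$ with
$$3\alpha_i\le a_j\quad\text{for all }i\ge n_0,\ j\le j(2). \tag{4.8}$$
In particular, $\alpha_i\le\tau/4$ for $i\ge n_0$.

For $k\in\mathcal K$ define
$$W_k(x)=\pi_k(x)+s-1-\delta_k,\qquad \xi_k=\nabla W_k=e_k/\rho_k+e_s,\qquad U_k=\{x:W_k(x)>M(s)\}.$$
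Then $U_k$ is open, $1\le\|\xi_k\|\le3/2$, and $W_k(u)=\varepsilon-\delta_k>0$. By (4.2),
$$x\in U_k\quad\Longrightarrow\quad\pi_k(x)>r. \tag{4.9}$$
We first run the algorithm with the operator
$$\tilde Ax=\tau(e_h+e_s)+\begin{cases}\kappa\,\xi_k,&\text{if $k$ is the least index with }x\in U_k,\\ \kappa M'(s)e_s,&\text{if $x$ lies in no }U_k.\end{cases}$$

Call a step from $x_n=(v_n,s_n)\in C$ *free* if neither $x_n$ nor its trial point for $\lambda=1$ lies in any $U_k$. Since $\kappa\Lambda\le\mu$, a free step has $\lambda_n=1$. It gives
$$y_n=(Tv_n,s'),\qquad z_n=(Tv_n,s''),\qquad0\le s'\le s''\le\max\{0,s_n-\tau\}. \tag{4.10}$$
Indeed, if $s_n\le1-2r$, then $s'=s''=\max\{0,s_n-\tau\}$. Otherwise $s'=s_n-\tau-\kappa M'(s_n)>0$ and $s''=s_n-\tau-\kappa M'(s')$.

In the other steps that occur below, $z_n=y_n$ and the last coordinate of $y_n$ is at most $s_n$. We start in $C$ with $s_0=0$, so $x_n\in C$ and $s_n\le1+\varepsilon$ throughout. For a free step with $n\ge n_0$,
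$$s_{n+1}\le\max\{s_n-\tau/2,\ \tau/2\}. \tag{4.11}$$

**Lemma 4.2.** *There is $x_0\in C$ for which the iteration (1.2), (1.3), (1.5) with $\tilde A$ is well defined and has the following properties.*

(a) *$x_n\in C$ and $\|x_n\|\ge1/2$ for all $n$.*

(b) *Each of the inequalities $s_n\le\tau$ and $s_n>1-2r$ holds infinitely often.*

(c) *Every iterate and every trial point examined lies in at most one $U_k$, and each $U_k$ contains only finitely many of these points.*

*Proof.* Call $x_m$ *ready* if $m\ge n_0$, $s_m\le\tau$, $\|v_m-V_0\|\le r_0$, and $x_m$ lies in no $U_k$. We show that a ready iterate occurs, and that each ready iterate leads to another through three phases.

**The start.** Take $x_0=(V_0+Re_h,0)$. As long as $v_n=V_0+t_ne_h$ with $t_n\ge\tau$, the step is free by (4.9), and $t_{n+1}=(1-\alpha_n)(t_n-\tau)$. Let $m$ be the first index with $t_m<\tau$, and take $R$ so large that $m\ge n_0+3/\tau$. By (4.11), $x_m$ is ready.

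By the second property of $B$, the points $y_n$ and $x_{n+1}$ have height at most $h_0$ for all $n\ge m$. In particular, $\|y_n\|\le2$, and the first component of $y_n$ is within distance $3$ of $V_0$.

**Phase 1: descent along the spiral.** Start from a ready iterate. Suppose that $s_n\le\tau$ and that $x_n$ lies in no $U_k$. The first trial point is $(Tv_n,0)$, where $W_k\le-\delta_k$ for every $k$ by (4.3). So the step is free, and
$$z_n=y_n,\qquad s_{n+1}\le\tau,\qquad\|v_{n+1}-Tv_n\|\le3\alpha_n,$$
$$W_k(x_{n+1})=\varepsilon\alpha_n-\delta_k-(1-\alpha_n)\big(1-\pi_k(y_n)\big). \tag{4.12}$$
Since $M(s_{n+1})=0$, the point $x_{n+1}$ enters $U_k$ exactly when (4.12) is positive. The phase ends at the first such entry.

Until then, (4.8) and Lemma 4.1 carry the iterates along $E_0,E_1,\dots,E_{j(2)}$. On each edge $E_{j(k)}$ that is traversed, the lemma provides an index $n$ with $Tv_n\in E_{j(k)}$, so that $\pi_k(y_n)=1$. If $x_{n+1}\notin U_k$, then $\varepsilon\alpha_n\le\delta_k$ by (4.12). By (4.7), Lemma 4.1 then applies to all further edges up to $E_{j(k+2)}$.

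If the phase never ended, the iterates would pass along every edge. The remaining $\alpha_n$ would then have sum at most $\sum_jN_ja_j\le\sum_jr_j<\infty$, contrary to (1.4). So the phase ends.

**Phase 2: drift towards $u$.** Let $x_m\in U_k$ be the entry point. By (4.12), $0<W_k(x_m)\le\varepsilon$ and $\pi_k(y_{m-1})\ge1-\varepsilon$. By (4.3), $\pi_i(y_{m-1})\le\varepsilon$ for $i\in\mathcal K\setminus\{k\}$.

Define $\hat x_m=x_m$ and $\hat x_{n+1}=(1-\alpha_n)\hat x_n+\alpha_nu$. Then
$$\hat x_n=(1-t_n)y_{m-1}+t_nu\qquad\text{with }t_n\uparrow1.$$
We claim that
$$W_k(x_n)>0,\qquad\|x_n-\hat x_n\|+3W_k(x_n)\le3\varepsilon \tag{4.13}$$
for all $n\ge m$ up to and including the first index $m'$ with $x_{m'}\notin U_k$.

This holds for $n=m$. Whenever (4.13) holds, we also have
$$\pi_i(x_n)\le5\varepsilon\qquad(i\in\mathcal K\setminus\{k\}). \tag{4.14}$$
Assume (4.13) and $x_n\in U_k$. Every trial point is within $\|\tilde Ax_n\|\le2\kappa$ of $x_n$. Since $5\varepsilon+3\kappa<r$, (4.9) shows that neither $x_n$ nor a trial point lies in $U_i$ for $i\ne k$.

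Consider a trial point $y\notin U_k$, with step size $\lambda$ and last coordinate $s'\le s_n$. We have $M(s_n)<W_k(x_n)\le\varepsilon$, so $M'(s')\le\omega$ by (4.2). Therefore
$$\|\tilde Ax_n-\tilde Ay\|\ge\kappa(\|\xi_k\|-\omega)>\mu\kappa(\|\xi_k\|+2\omega)\ge\mu\|\tilde Ax_n\|\ge\frac\mu\lambda\|x_n-y\|,$$
and $y$ is rejected. A trial point in $U_k$ has $\tilde Ay=\tilde Ax_n$ and is accepted. Since $U_k$ is open and $x_n\in C$, the search terminates, with $z_n=y_n\in U_k$.

Apply Lemma 2.1(i) with the points $0,x_n\in C$:
$$\lambda_n\langle\tilde Ax_n,y_n\rangle\le\langle x_n-y_n,y_n\rangle\le2d_n,\qquad\lambda_n\langle\tilde Ax_n,x_n-y_n\rangle\ge d_n^2.$$
As $y_n\in C$ and $W_k(y_n)>0$, we have $\langle\tilde Ax_n,y_n\rangle\ge\kappa\langle\xi_k,y_n\rangle>\kappa$. Hence $\lambda_n\kappa\le2d_n$, and so $\langle\tilde Ax_n,x_n-y_n\rangle\ge\kappa d_n/2$. It follows that
$$W_k(x_n)-W_k(y_n)\ge\big(\tfrac12-\sqrt2\,\omega\big)d_n\ge\tfrac13d_n.$$
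Consequently $\|y_n-\hat x_n\|+3W_k(y_n)\le3\varepsilon$. Now
$$x_{n+1}-\hat x_{n+1}=(1-\alpha_n)(y_n-\hat x_n),\qquad W_k(x_{n+1})=(1-\alpha_n)W_k(y_n)+\alpha_n(\varepsilon-\delta_k).$$
This proves (4.13) for $n+1$.

The index $m'$ is finite. Otherwise (4.13) would give $s_n\ge1-3\varepsilon$ for large $n$, and then $M(s_n)\ge r-3\varepsilon>\varepsilon\ge W_k(x_n)$, contradicting $x_n\in U_k$.

At the exit, $M(s_{m'})\ge W_k(x_{m'})>0$, so
$$s_{m'}>1-2r. \tag{4.15}$$
By (4.13), this forces $1-t_{m'}\le2r+4\varepsilon\le3r$. Hence $\|v_{m'}-V_0\|\le9r+3\varepsilon\le10r$. By (4.14), $x_{m'}$ lies in no $U_i$.

**Phase 3: return to a ready iterate.** Follow the formulas for free steps from $x_{m'}$ until $s_n\le\tau$. By (4.11), this takes at most $3/\tau$ steps. We verify that these steps are indeed free.

For $v\in B$ of height at most $h_0$,
$$\|Tv-v\|^2\le\tau\langle e_h,v-Tv\rangle\le\tau h_0=(\tau\varepsilon/4)^2.$$
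So the total displacement caused by $T$ is at most $\varepsilon$. Halpern's step increases neither $\pi_i$ nor $\|v-V_0\|$. Thus all subsequent iterates and trial points of this phase satisfy
$$\pi_i\le\pi_i(x_{m'})+2\varepsilon\quad(i\in\mathcal K),\qquad\|v-V_0\|\le11r=r_0,\qquad s\le s_{m'}-\tau/2.$$
At these points $W_k\le3\varepsilon-\tau/2<0$, and $\pi_i\le7\varepsilon<r$ for $i\ne k$. None of them lies in any $U_i$. The steps are therefore free, and the last iterate is ready.

**Conclusion.** The three phases repeat forever, so (b) follows from (4.15) and the definition of a ready iterate.

During the start and Phase 3, $\|x_n\|\ge1-r_0$. During Phase 1, $\|x_n\|\ge0.9-2r_0$, because $\langle c_{j+1},p\rangle=\|Q_{j+1}\|$ on $E_j$. During Phase 2, $\langle\xi_k,x_n\rangle>1$, so $\|x_n\|>2/3$. This proves (a).

An iterate or trial point lies in $U_k$ only during a Phase 2 with index $k$, and it then lies in no other $U_i$. By (4.12), such a phase can begin only after a step with $\varepsilon\alpha_n>\delta_k$. There are finitely many such steps, and each phase is finite. This proves (c). $\square$

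### 4.4. Smoothing and proof of Theorem 3.3

By Lemma 4.2(c), for each $k\in\mathcal K$ there is $\Delta_k>0$ such that $W_k-M>\Delta_k$ at every iterate and examined trial point in $U_k$. Choose a convex $\varphi_k\in C^\infty(\mathbb R)$ with $\varphi_k=0$ on $(-\infty,0]$ and $\varphi_k'=1$ on $[\Delta_k,\infty)$. Define
$$\Phi_0(x)=M(s),\qquad\Phi_k=\Phi_{k-2}+\varphi_k(W_k-\Phi_{k-2})\quad(k\in\mathcal K).$$
The function $(a,b)\mapsto a+\varphi_k(b-a)$ is convex and nondecreasing in each variable. Hence each $\Phi_k$ is convex and $C^\infty$, with $\Phi_k\ge M$. Its gradient is a convex combination of $\nabla\Phi_{k-2}$ and $\xi_k$, so $\|\nabla\Phi_k\|\le3/2$.

On a ball of radius $r/2$, we have $\pi_k<r$ for all large $k$, because the coordinates of its center tend to $0$. By (4.9), $\Phi_k=\Phi_{k-2}$ on that ball for all large $k$. Thus $\Phi=\lim_k\Phi_k$ is convex and $C^\infty$. Put
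$$f(x)=\tau(h+s)+\kappa\Phi(x),\qquad A=\nabla f.$$
Then $\|Ax\|\le2\kappa$ on $H$. We have $f(0)=0$ and $f\ge\tau(h+s)\ge0$ on $C$. By the first property of $B$, $VI(C,A)=\{0\}$.

Let $x$ be an iterate or an examined trial point of the run in Lemma 4.2.

- If $x$ lies in no $U_k$, then $\nabla\Phi(x)=M'(s)e_s$.
- If $x$ lies in $U_k$, it lies in no other $U_i$. Then $\Phi_{k-2}(x)=M(s)$ and $\nabla\Phi_k(x)=\xi_k$, and the later terms do not change the gradient.

In both cases $Ax=\tilde Ax$. Therefore Algorithm 1.2 with $A$ makes the same tests and produces the same iterates as the run with $\tilde A$.

Assertion (i) is Lemma 4.2(a). By Lemma 4.2(b), $\langle e_s,x_n\rangle$ does not converge, which proves (ii). Finally, $f(x_n)\ge\tau(1-2r)>0$ infinitely often, which proves (iii). $\square$

## 5. CONCLUSION

Without uniform continuity, Yamada's step does not simply strengthen the convergence of the Armijo-like Tseng method. For solvable, continuously differentiable convex minimization problems, the relaxed algorithm always converges weakly. The algorithm with Yamada's step cannot converge to a wrong point, but in infinite dimension it can oscillate forever away from the solution. No sequence $\{\alpha_n\}$ satisfying (1.4) and fixed in advance prevents this on all such problems.

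Our example uses a nontrivial feasible set, and we do not know whether a gradient example exists with $C=H$. It also does not cover methods whose anchoring weights are computed from the accepted step sizes, such as those of [20].
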